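\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\i{\mathrm i}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\1{{\bf 1}}
\def\X{\mathfrak{X}}
\def\F{\mathcal{F}}
\def\CC{\mathcal{C}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Small jumps and the optimal rate of disaggregation \\ for random-coefficient AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a $\beta$-H\"older mixing density can be recovered from $n$ observations of the aggregated AR(1) process of Philippe, Puplinskait\.e and Surgailis, when the infinitely divisible noise has no Gaussian part. For Gamma noise with shape $\lambda$, the minimax $L_2$ risk lies between $\exp\{-C\sqrt{(\log n)/\lambda}\}$ and $\exp\{-c\sqrt{(\log n)/\lambda}\}$. Hence the existing series estimators can be improved by more than any power of $\log n$, but no polynomial rate is possible. More generally, we find the order of the logarithm of the risk for every noise with a unimodal L\'evy density, an exponential moment, Blumenthal--Getoor index below 2, and infinite or sufficiently large jump intensity. For a unimodal L\'evy density with bounded support and small jumps of power index $0<\alpha<2$, the risk has the exact order $(\log n)^{-\beta/(\alpha\wedge1)}$. The lower bounds rest on estimates for high-order derivatives of the law of the sample which do not depend on $n$.
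\end{abstract}

\section{Introduction}

Consider $N$ independent stationary random-coefficient AR(1) processes
$$
X_i^{(N)}(t)=a_iX_i^{(N)}(t-1)+\varepsilon_i^{(N)}(t),\qquad t\in\Z,\quad i=1,\dots,N,
$$
whose coefficients are copies of a r.v.\ $a\in(-1,1)$ with density $\phi$. Suppose that $\sum_{i\le N}\varepsilon_i^{(N)}(0)$ converges in law to an infinitely divisible (ID) r.v.\ $W$. Under mild further conditions, Philippe, Puplinskait\.e and Surgailis (2014), cited below as PPS, showed that the sum of these $N$ processes converges to the mixed moving average
\begin{equation}\label{mix}
\X(t)=\sum_{s\le t}\int_{(-1,1)}x^{t-s}M_s(\d x),\qquad t\in\Z .
\end{equation}
Here the $M_s$ are i.i.d.\ ID random measures with control measure $\phi(x)\d x$ and the L\'evy characteristics of $W$. Equivalently, for any finitely supported real sequence $\theta=(\theta_t)$,
\begin{equation}\label{chf}
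\log\E\exp\Big\{\i\sum_t\theta_t\X(t)\Big\}=\sum_{s\in\Z}\E\,V(\vartheta_\theta(s,a)),\qquad
\vartheta_\theta(s,x):=\sum_{t\ge s}\theta_tx^{t-s},
\end{equation}
where $V(u):=\log\E\e^{\i uW}$. As in PPS, $W\sim ID_2(\sigma,\pi)$ means that $W$ has mean zero, finite variance $\sigma_W^2$, Gaussian part of variance $\sigma^2$ and L\'evy measure $\pi$. In terms of the finite measure $\nu(\d y):=\sigma^2\delta_0(\d y)+y^2\pi(\d y)$,
\begin{equation}\label{V}
V(u)=-u^2\int_\R\nu(\d y)\int_0^1(1-\xi)\e^{\i\xi uy}\d\xi,\qquad V''(u)=-\int_\R\e^{\i uy}\nu(\d y).
\end{equation}

The {\it disaggregation problem} is to estimate $\phi$ from ${\bf X}_n:=(\X(1),\dots,\X(n))$. For Gaussian $W$, Leipus et al.\ (2006) proposed a Gegenbauer series estimator built from $O(\log n)$ sample covariances; see also Celov et al.\ (2010). PPS proved its consistency for ID noise with four moments. Their simulations with Gamma and with Gaussian noise gave similar errors, which suggests that the law of $W$ matters little. The purpose of this paper is to find how far this estimator can be improved. The answer depends strongly on the small jumps of $W$.

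Fix $\beta>0$. Let $\|f\|_{C^\beta}$ be the sum of the sup-norms of $f,\dots,f^{(j)}$, $j=\lceil\beta\rceil-1$, and of the H\"older seminorm of order $\beta-j$ of $f^{(j)}$. Let $\F=\F(\beta,L)$ consist of the probability densities $\phi$ on $\R$ that vanish outside $(-1,1)$ and satisfy $\|\phi\|_{C^\beta}\le L$. We assume throughout that some member of $\F$ has norm less than $L$. For $\beta<1$ and $L$ large, $\F$ contains long memory models, such as the density proportional to $(1+x)(1-x)^\beta$ simulated in PPS. The minimax risk is
$$
R_n:=\inf_{\widehat\phi}\ \sup_{\phi\in\F}\ \E\|\widehat\phi-\phi\|_2 ,
$$
where $\|\cdot\|_2$ is the norm of $L_2(-1,1)$ and $\widehat\phi$ may depend on ${\bf X}_n$ and on the law of $W$. Whatever the noise, the series estimator has maximal risk at least of order $(\log n)^{-\beta}$ (Remark \ref{width}).

Let $\sigma=0$ and $\pi\ne0$. Put $\Pi(x):=\pi(\{|y|>x\})$ and
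\begin{equation}\label{H}
H(T):=\int_\R\log(1+T^2y^2)\,\pi(\d y),\qquad T_n:=H^{-1}(\log n).
\end{equation}
The function $H$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. For the lower bounds we assume that
\begin{align}
&\pi\mbox{ has a density which is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$},\label{uni}\\
&\textstyle\int_{|y|>1}\e^{\delta|y|}\pi(\d y)<\infty\ \mbox{ for some }\delta>0.\label{expm}
\end{align}
The main result is Theorem \ref{main}. It assumes (\ref{uni}), (\ref{expm}), that $\int_{|y|\le1}|y|^p\pi(\d y)<\infty$ for some $p<2$, and that $\pi(\R)$ is infinite or at least a constant $\lambda_0=\lambda_0(\beta,L)$. Its conclusion is
\begin{equation}\label{order}
\log(1/R_n)\ \asymp\ \log T_n .
\end{equation}
Under (\ref{uni}) and (\ref{expm}), we single out four types of noise:
\begin{description}
\item[{\rm (i)}] compound Poisson noise with intensity $\lambda\ge\lambda_0$;
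\item[{\rm (ii)}] centered Gamma noise with shape $\lambda>0$;
\item[{\rm (iii)}] $\Pi(x)\sim\lambda\log^\kappa(1/x)$ as $x\to0$, with $\lambda,\kappa>0$;
\item[{\rm (iv)}] $\Pi(x)\asymp x^{-\alpha}$ as $x\to0$, with $0<\alpha<2$ and bounded jumps.
\end{description}
By Corollary \ref{slow} and Theorem \ref{exact}, the corresponding risks satisfy, for large $n$,
\begin{description}
\item[{\rm (i)}] $n^{-C/\lambda}\le R_n\le n^{-c/\lambda}$;
\item[{\rm (ii)}] $\exp\{-C\sqrt{(\log n)/\lambda}\}\le R_n\le\exp\{-c\sqrt{(\log n)/\lambda}\}$;
\item[{\rm (iii)}] $\log(1/R_n)\asymp(\log n)^{1/(1+\kappa)}$;
\item[{\rm (iv)}] $R_n\asymp(\log n)^{-\beta/(\alpha\wedge1)}$.
\end{description}
Here $c,C>0$ depend only on $\beta,L$. For comparison, Gaussian noise gives $R_n\asymp(\log n)^{-\beta}$ (Remark \ref{gauss}). Thus the two models simulated in PPS have the same covariances, but their minimax risks differ by more than any power of $\log n$. In case (iv), the rate $(\log n)^{-\beta}$ is optimal exactly when $\alpha\ge1$.

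Section 2 gives the upper bound. It needs only four moments, and the estimator does not use the law of $W$. A second-order differential operator, applied to the log-characteristic function of three consecutive observations, cancels all terms but one in (\ref{chf}). What remains is proportional to the characteristic function of $(Y,aY)$, where $Y$ has law $\nu/\sigma_W^2$ and is independent of $a$.

Sections 3 and 4 prepare the lower bound. It requires comparing two $n$-dimensional laws that have no explicit likelihood, Markov property or Gaussian component. Theorem \ref{smooth} shows that, when $\Pi(h)$ exceeds a constant multiple of $k$, the $k$th-order partial derivatives of the law of ${\bf X}_n$ have total variation at most $(C/h)^k$, {\it uniformly in $n$}. The proof reduces this to a bound on a random polytope. Section 5 derives the rates.

Several ingredients come from earlier work. Estimating $\nu$ by differentiating an empirical log-characteristic function twice is familiar from Neumann and Reiss (2009). They showed for L\'evy processes, as Fan (1991) did for deconvolution, that the decay of the characteristic function governs the rate. In their i.i.d.\ setting the Gamma law gives polynomial rates. Ilhe et al.\ (2015) and Belomestny et al.\ (2019) estimated the jump law of a moving average with a given kernel. Curato and Stelzer (2019) treated parametric mixing laws for the continuous-time analogue of (\ref{mix}). Minimax bounds for mixing densities of i.i.d.\ mixtures appear in Roueff and Ryd\'en (2005) and Rebafka and Roueff (2015). Our count of vertices follows a classical argument of random geometry; see R\'enyi and Sulanke (1963) and Clarkson and Shor (1989). We know of no published lower bound for disaggregation with pure-jump noise.

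Some questions remain open. In cases (i)--(iii) we determine the order of $\log(1/R_n)$ but not its leading constant. We also do not know whether (\ref{uni}) can be removed.

Unless stated otherwise, $c,C$ denote positive constants depending only on $\beta,L$, while $c_W,C_W$ may also depend on the law of $W$. Their values may differ between occurrences. The threshold implied by ``large $n$'' may depend on $\beta,L$ and $W$, but not on $\phi\in\F$.

\section{Disaggregation by characteristic functions}

In this section $W\sim ID_2(0,\pi)$, $\pi\ne0$, and $\phi\in\F$. Taylor's formula at $\pm1$ gives $\phi(x)\le L(1-|x|)^\beta$ on $(-1,1)$. Therefore
\begin{equation}\label{rbar}
\bar r(t):=\E\Big[\frac{|a|^t}{1-|a|}\Big]\le C(1+t)^{-\beta},\qquad t\ge0 .
\end{equation}
Let $\CC(\theta_{-1},\theta_0,\theta_1)$ be the characteristic function of $Z_t:=(\X(t-1),\X(t),\X(t+1))$. Write $\partial_j$ for $\partial/\partial\theta_j$ and define
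\begin{equation}\label{D}
D(u,v):=\Big(\frac{\partial_{-1}\partial_1\CC-\partial_0^2\CC}{\CC}
-\frac{\partial_{-1}\CC\,\partial_1\CC-(\partial_0\CC)^2}{\CC^2}\Big)(0,u,v).
\end{equation}
Put $\mathcal B(T):=[-2T,2T]\times[-T,T]$.

\begin{prop}\label{ident}
For all real $u,v$,
\begin{equation}\label{Did}
D(u,v)=\int_\R\int_{-1}^1\e^{\i y(u+vx)}\phi(x)\,\d x\,\nu(\d y).
\end{equation}
Moreover, there is $C_0=C_0(\beta,L)$ such that $|\CC(0,u,v)|\ge\e^{-C_0H(T)}$ on $\mathcal B(T)$, for all $T>0$.
\end{prop}

\noi{\it Proof.} We have $D=(\partial_{-1}\partial_1-\partial_0^2)\log\CC$ at $\theta=(0,u,v)$. Since $|V'(u)|\le\sigma_W^2|u|$, $|V''|\le\sigma_W^2$ and $\bar r(0)<\infty$, we may differentiate (\ref{chf}) termwise:
$$
\partial_0^2\log\CC=\sum_{s\le0}\E\big[a^{-2s}V''(\vartheta_\theta(s,a))\big],\qquad
\partial_{-1}\partial_1\log\CC=\sum_{s\le-1}\E\big[a^{-2s}V''(\vartheta_\theta(s,a))\big].
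$$
Hence $D(u,v)=-\E V''(u+va)$, which is (\ref{Did}).

Next, $1-\cos z\le\frac52z^2/(1+z^2)$ and $(1-a^2)z^2/(1+z^2)\le\log(1+z^2)-\log(1+a^2z^2)$. By telescoping,
$$
\sum_{j\ge0}\big(1-\cos(a^jz)\big)\le\frac{5\log(1+z^2)}{2(1-a^2)} .
$$
We have $\vartheta_\theta(1,a)=v$ and $\vartheta_\theta(-j,a)=a^j(u+va)$ for $j\ge0$. Also $|u+va|\le3T$ and $H(3T)\le9H(T)$. The real part of (\ref{chf}) now gives $-\log|\CC(0,u,v)|\le\frac52(1+9\bar r(0))H(T)$. \hfill$\Box$

\medskip

At $u=v=0$, (\ref{Did}) is the relation $r(0)-r(2)=\sigma_W^2$ used in PPS, where $r(t):=\E\X(0)\X(t)$.

To invert (\ref{Did}), take an even real $C^\infty$ function $\chi$, supported in $[-1,1]$ and constant near $0$, such that $K(x):=\int\chi(v)\e^{\i vx}\d v$ has integral 1. Put $K_T(x):=TK(Tx)$. All moments of $K$ of positive integer order vanish, so Taylor's formula gives
\begin{equation}\label{bias0}
\|K_T*\phi-\phi\|_\infty\le CT^{-\beta},\qquad T>0 .
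\end{equation}
Let $q(y):=(1-y^{-1}\sin y)^{\lceil\beta\rceil}$. Then $q(y)=\int\e^{\i wy}Q(\d w)$ for a finite signed measure $Q$ on $[-\lceil\beta\rceil,\lceil\beta\rceil]$. Moreover $q(y)>0$ for $y\ne0$, and both $q(y)/|y|$ and $q(y)/|y|^{1+\beta}$ are bounded. By (\ref{Did}),
\begin{equation}\label{G}
G_T(x):=\int\!\!\int\chi(v/T)D(w-vx,v)\,\d v\,Q(\d w)=\int_\R\frac{q(y)}{|y|}\,(K_{T|y|}*\phi)(x)\,\nu(\d y).
\end{equation}
Thus (\ref{bias0}) yields
\begin{equation}\label{bias}
\|G_T-q_W\phi\|_\infty\le C_WT^{-\beta},\qquad q_W:=\int_\R\frac{q(y)}{|y|}\nu(\d y)>0 .
\end{equation}
For $|x|\le1$ and $T\ge\lceil\beta\rceil$, (\ref{G}) uses $D$ only on $\mathcal B(T)$.

We now define the estimator. Put
$$
\beta_0:=\beta\wedge1,\qquad S:=n^{\beta_0/(42(\beta+2))},\qquad
\widehat\CC(\theta):=\frac1{n-2}\sum_{t=2}^{n-1}\e^{\i\langle\theta,Z_t\rangle}.
$$
Let $\widehat T$ be the largest $T\in[0,S]$ such that $|\widehat\CC(0,u,v)|\ge2/S$ on $\mathcal B(T)$. Define $\widehat D$ by (\ref{D}) with $\widehat\CC$ in place of $\CC$. Let $\widehat G$ be the real part of the double integral in (\ref{G}), with $\widehat D,\widehat T$ in place of $D,T$. On $(-1,1)$, let $\widehat\phi_n$ be $\widehat G/\int_{-1}^1\widehat G$ truncated to $[0,L]$. Set $\widehat\phi_n=0$ if any of these steps is undefined.

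\begin{thm}\label{upper}
Let $W\sim ID_2(0,\pi)$, $\pi\ne0$ and $\E W^4<\infty$. There is $c=c(\beta,L)\in(0,1)$ such that, for large $n$,
$$
\sup_{\phi\in\F}\E\sup_{|x|<1}|\widehat\phi_n(x)-\phi(x)|\ \le\ C_W\Big(n^{-c}+\big(H^{-1}(c\log n)\big)^{-\beta}\Big).
$$
\end{thm}

\noi{\it Proof.} Let $\Delta$ be the supremum of $|\partial^\gamma(\widehat\CC-\CC)(0,u,v)|$ over $(u,v)\in\mathcal B(S)$ and multi-indices $|\gamma|\le2$. Put $U:=S^{\beta+2}$, so that $U^{21}=n^{\beta_0/2}$. We first show that
\begin{equation}\label{dev}
\E\Delta\le C_WU^{-2}.
\end{equation}
The differences in $\Delta$ are centered sample means of $g(Z_t)$, where $g(z)=(\i z)^\gamma\e^{\i\langle\theta,z\rangle}$. Put $g_U(z):=g(z)\min(1,(2-|z|/U)_+)$. Then $|g-g_U|\le|z|^4/U^2$. With $\pi_4:=\int y^4\pi(\d y)$, we have $\E\X(0)^4=\pi_4\E(1-a^4)^{-1}+3r(0)^2\le C_W$. So it suffices to prove (\ref{dev}) with $g_U$ in place of $g$.

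The function $g_U$ is bounded by $4U^2$ and is $CU^3$-Lipschitz in both $z$ and $\theta$. At a cost of $CU^{-2}$, we may therefore restrict $(u,v)$ to a grid of mesh $U^{-5}$, which has at most $CU^{12}$ points. For $t\ge3$, let $Z_t'$ be the part of $Z_t$ generated by $M_s$, $s\ge2$. It is independent of $Z_0$, and $\E|Z_t-Z_t'|^2\le C_Wt^{-\beta}$ by (\ref{rbar}). Hence
$$
|{\rm Cov}(g_U(Z_0),g_U(Z_t))|\le C_WU^5(1+t)^{-\beta/2},\qquad t\ge0 .
$$
Each sample mean thus has variance at most $C_WU^5n^{-\beta_0/2}$. The expected maximum over the grid is at most $C_W(U^{17}n^{-\beta_0/2})^{1/2}=C_WU^{-2}$. This proves (\ref{dev}).

By Markov's inequality, $\Omega:=\{\Delta\le S^{-\beta-4}\}$ has probability at least $1-C_WS^{-\beta}$. On $\Omega$, Proposition \ref{ident} shows that
$$
\widehat T\ \ge\ T_*:=\min\big(S,\ H^{-1}(C_0^{-1}\log(S/3))\big),
$$
and $T_*\to\infty$. Also on $\Omega$, both $|\CC|$ and $|\widehat\CC|$ are at least $1/S$ on $\mathcal B(\widehat T)$, so $|\widehat D-D|\le C_WS^3\Delta$ there. It follows that $|\widehat G-G_{\widehat T}|\le C_WS^4\Delta\le C_WS^{-\beta}$ on $[-1,1]$. By (\ref{bias}), $|\widehat G-q_W\phi|\le C_WT_*^{-\beta}$ on $[-1,1]$, and hence $|\int_{-1}^1\widehat G-q_W|\le C_WT_*^{-\beta}$. For large $n$ we obtain $|\widehat\phi_n-\phi|\le C_WT_*^{-\beta}$ on $\Omega$. Outside $\Omega$ the error is at most $L$. \hfill$\Box$

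\section{Smoothness of the law of the aggregated process}

Write $|w|_1$ for the $\ell_1$-norm of $w\in\R^n$ and $\partial_w$ for the derivative in direction $w$.

\begin{defn}
A random vector $Y\in\R^n$ is $(k,B)$-smooth if
$$
|\E\,\partial_{w_1}\cdots\partial_{w_j}f(Y)|\le B^j|w_1|_1\cdots|w_j|_1\,\|f\|_\infty
$$
for all $0\le j\le k$, all $w_1,\dots,w_j\in\R^n$ and all bounded $C^\infty$ functions $f$ with bounded derivatives.
\end{defn}

\begin{rem}\label{add}{\rm
The property is invariant under translations of $Y$, and every random vector is $(0,B)$-smooth. If $Y$ is $(k,B)$-smooth and an independent $Y'$ is $(k',B)$-smooth, then $Y+Y'$ is $(k+k',B)$-smooth. To see this, apply the definition for $Y$ to $x\mapsto\E\,\partial_{w_1}\cdots\partial_{w_j}f(x+Y')$, $j\le k'$.}
\end{rem}

In the rest of this section, $I\subset(-1,1)$ is a compact interval of length $|I|>0$. We put $b:=\max_{x\in I}|x|$ and $\rho:=(1+b)/2$. Constants in the two lemmas depend only on $I$.

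\begin{thm}\label{smooth}
For every $c_0>0$ there is $A=A(I,c_0)\ge1$ with the following property. Let $W\sim ID_2(0,\pi)$ satisfy (\ref{uni}), let $\E(1-|a|)^{-1}<\infty$, and let $\phi\ge c_0$ on $I$. If an integer $k\ge1$ and $h>0$ satisfy $\Pi(h)\ge Ak$, then ${\bf X}_n$ is $(k+2,A/h)$-smooth for every $n\ge1$.
\end{thm}

The idea is to move a single coordinate of ${\bf X}_n$ by changing the sizes of finitely many jumps. By duality, this is expensive only if some filter $\theta$ with a large coefficient responds weakly to all jumps. Lemma \ref{poly} shows that such a filter is unlikely to exist. It uses the following standard form of propagation of smallness.

\begin{lemma}\label{two}
There is $\omega\in(0,1)$ such that the following holds. Let a polynomial $f$ satisfy $|f(z)|\le M$ for complex $|z|\le\rho$, where $M\ge2$. If $|f|\le2$ on a subset of $I$ of measure at least $|I|/2$, then $\max_{|z|\le b}|f(z)|\le2M^{1-\omega}$.
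\end{lemma}

\noi{\it Proof.} The function $g:=\log(|f|/M)$ is subharmonic and nonpositive on $\{|z|\le\rho\}$. We bound it twice by harmonic measure, as in the two-constants theorem (Ransford, 1995, Sec.~4.3). Fix a closed disc $O$ inside the half-disc $\{|z|<\rho,\ {\rm Im}\,z>0\}$. The Poisson kernel of the half-disc is continuous and positive on $O\times I$. Hence the given subset has harmonic measure at least some $\omega_1>0$ from every point of $O$, and $g\le\omega_1\log(2/M)$ on $O$. In the domain $\{|z|<\rho\}\setminus O$, the circle $\partial O$ has harmonic measure at least some $\omega_2>0$ from every point with $|z|\le b$. Take $\omega=\omega_1\omega_2$. \hfill$\Box$

\begin{lemma}\label{poly}
There are $\lambda_*,C_*<\infty$ with the following property. Let $\eta$ be a Poisson process on $\Z\times I$ with intensity $\lambda_*\d x/|I|$ on each $\{s\}\times I$. Let $\mathcal K$ be the set of finitely supported real sequences $\theta$ such that $|\vartheta_\theta(z)|\le1$ for all $z\in\eta$. Then $\zeta_t:=\sup_{\theta\in\mathcal K}|\theta_t|$ satisfies $\E\zeta_t\le C_*$ for all $t\in\Z$.
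\end{lemma}

\noi{\it Proof.} The set $\mathcal K$ is convex and symmetric, and contains all finitely supported $\theta$ with $|\theta|_1\le1$. So $\zeta_t\ge1$, and $\zeta_t$ is measurable, being a supremum over rational sequences. By stationarity it suffices to consider $t=0$. Fix $\delta>0$ with $\rho\e^\delta<1$.

\smallskip
\noi{\it Step 1: localization.} Let $E(t,\ell)$ be the set of outcomes for which some $\theta\in\mathcal K$ satisfies
$$
\theta_t=\e^\ell,\qquad|\theta_{t'}|\le\e^{\ell+\delta|t'-t|}\quad\mbox{for all }t'\in\Z .
$$
Suppose that $\theta\in\mathcal K$ and $|\theta_0|>\e^\ell$. Choose $t$ maximizing $|\theta_t|\e^{-\delta|t|}$. Then $|\theta_t|>\e^{\ell+\delta|t|}$ and $|\theta_{t'}|\le|\theta_t|\e^{\delta|t'-t|}$ for all $t'$. Multiplying $\theta$ by a number in $[-1,1]$, we see that
$$
\{\zeta_0>\e^\ell\}\subset\bigcup_{t\in\Z}E(t,\ell+\delta|t|).
$$
We shall find $\lambda_*$ and $\ell_0\ge1$ such that, for $\ell\ge\ell_0$, the set $E(0,\ell)$ is contained in an event of probability at most $\e^{-2\ell}$. Stationarity then gives $\P(\zeta_0>\e^\ell)\le C\e^{-2\ell}$, which proves the lemma.

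\smallskip
\noi{\it Step 2: reduction to a polytope.} With $\omega$ from Lemma \ref{two}, put
$$
c_1:=\frac{\omega}{2(\delta+\log(1/b))},\qquad m:=\lfloor c_1\ell\rfloor,\qquad m':=\lceil C_1\ell\rceil .
$$
Here $C_1$ is chosen so that $\e^\ell\sum_{t>m'}(b\e^\delta)^t\le1$ for all $\ell\ge1$. Let $J:=\{-m,\dots,0\}\times I$. Let $\mathcal Q$ be the set of sequences supported in $[-m,m']$ with $\theta_0=\e^\ell$ and $|\theta_t|\le\e^{\ell+\delta|t|}$. It is a box of dimension $d:=m+m'\le(c_1+C_1+1)\ell$.

Take $\theta$ as in the definition of $E(0,\ell)$. Deleting its coordinates $t<-m$ does not change $\vartheta_\theta$ on $J$. Deleting those with $t>m'$ changes it by at most 1 on $J$. Hence, on $E(0,\ell)$, the polytope
$$
\mathcal P:=\{\theta\in\mathcal Q:\ |\vartheta_\theta(z)|\le2\ \mbox{ for all }z\in\eta\cap J\}
$$
is nonempty.

\smallskip
\noi{\it Step 3: a fixed filter.} Let $\theta\in\mathcal Q$ and $0\le j\le m$. The polynomial $f(z):=\vartheta_\theta(-j,z)$ is bounded by $\e^{\ell+\delta j}/(1-\rho\e^\delta)$ on $\{|z|\le\rho\}$. Its coefficient of $z^j$ is $\e^\ell$, so $\max_{|z|=b}|f|\ge\e^\ell b^j$. If $|f|\le2$ on at least half of $I$, Lemma \ref{two} gives
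$$
\omega\ell\le C+j(\delta+\log(1/b))\le C+\omega\ell/2 .
$$
This is impossible for $\ell\ge\ell_0$, if $\ell_0$ is large enough. Write $\Lambda:=\lambda_*(m+1)$ for the mean number of points of $\eta$ in $J$. We have shown that, for every $\theta\in\mathcal Q$, the set $J_\theta:=\{z\in J:|\vartheta_\theta(z)|>2\}$ satisfies
\begin{equation}\label{void}
\P(\eta\cap J_\theta=\emptyset)\le\e^{-\Lambda/2}.
\end{equation}

\smallskip
\noi{\it Step 4: counting vertices.} If $\mathcal P$ is nonempty, it has a vertex $\theta$, and $\eta\cap J_\theta=\emptyset$. The vertex is determined by $d$ linearly independent equations. Some number $i\le d$ of them have the form $\vartheta_\theta(z)=\pm2$, for distinct points $z\in\eta\cap J$. The others have the form $\theta_t=\pm\e^{\ell+\delta|t|}$, $t\ne0$. Given the $i$ points, there are at most $4^d$ choices of coordinates and signs. We keep only the choices that determine a unique $\theta$, lying in $\mathcal Q$.

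The multivariate Mecke equation (Last and Penrose, 2018, Thm.~4.4) says that a Poisson process with intensity measure $\mu$ satisfies
$$
\E\sum_{z_1,\dots,z_i\in\eta\ {\rm distinct}}g(z_1,\dots,z_i,\eta)
=\int\E\,g(z_1,\dots,z_i,\eta\cup\{z_1,\dots,z_i\})\,\mu(\d z_1)\cdots\mu(\d z_i)
$$
for measurable $g\ge0$. Each set of $i$ points occurs $i!$ times in this sum. Together with (\ref{void}), this gives
$$
\P(\mathcal P\ne\emptyset)\le4^d\e^{-\Lambda/2}\sum_{i=0}^d\frac{\Lambda^i}{i!}
\le16^d\e^{-\Lambda/2}\sum_{i\ge0}\frac{(\Lambda/4)^i}{i!}=16^d\e^{-\Lambda/4}.
$$
Since $d\le(c_1+C_1+1)\ell$ and $\Lambda\ge\lambda_*c_1\ell$, the last expression is at most $\e^{-2\ell}$ once $\lambda_*$ is large enough. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{smooth}.} Define
\begin{equation}\label{u}
u_s(x):=\big(x^{t-s}\1(t\ge s)\big)_{1\le t\le n}\in\R^n .
\end{equation}
Then $\langle\theta,u_s(x)\rangle=\vartheta_\theta(s,x)$ for $\theta\in\R^n$, extended by zero to $\Z$. For $z=(s,x)$ write $u_z:=u_s(x)$.

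On each interval $(jh,(j+1)h)$, $j\in\Z$, replace the density of $\pi$ by its value at the endpoint farther from $0$. By (\ref{uni}), this gives a finite measure $\pi_h\le\pi$ with $\pi_h(\R)\ge\Pi(h)$. The probability law $\bar\pi_h:=\pi_h/\pi_h(\R)$ is a mixture of uniform laws on intervals of length $h$. Attach i.i.d.\ marks $y_z$ with law $\bar\pi_h$ to the points of the process $\eta$ of Lemma \ref{poly}, and put
$$
Y:=\sum_{z\in\eta}y_zu_z .
$$
The series converges absolutely a.s., because $b<1$ and $\bar\pi_h$ has a finite mean. We claim that $Y$ is $(1,4C_*/h)$-smooth.

Condition on $\eta$ and on the interval containing each mark, and denote this conditional expectation by $\E'$. Integration in the single uniform variable $y_z$ gives
\begin{equation}\label{one}
|\E'\partial_{u_z}f(Y)|\le2\|f\|_\infty/h,\qquad z\in\eta .
\end{equation}
Let $\mathcal H$ be the convex hull of $\{\pm u_z:z\in\eta\}$. Its polar set is $\mathcal K\cap\R^n$, which is a.s.\ bounded. So $0$ is an interior point of $\mathcal H$. Let $e_t$ be the $t$th coordinate vector. By the bipolar theorem, $e_t/\zeta_t$ lies in the closure of $\mathcal H$, and hence $e_t/(2\zeta_t)\in\mathcal H$. Thus $e_t$ is a finite sum $\sum v_zu_z$ with $\sum|v_z|\le2\zeta_t$. By (\ref{one}),
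$$
|\E'\partial_{e_t}f(Y)|\le4\zeta_t\|f\|_\infty/h .
$$
The claim follows from Lemma \ref{poly} and linearity in the direction.

Finally, take $A:=\max\{1,\ 4C_*,\ 3\lambda_*/(c_0|I|)\}$. Since $k+2\le3k$ and $\pi_h(\R)\ge Ak$,
$$
\phi(x)\,\d x\,\pi(\d y)\ \ge\ (k+2)\lambda_*|I|^{-1}\1(x\in I)\,\d x\,\bar\pi_h(\d y).
$$
By (\ref{chf}) and the L\'evy--Khintchine formula, ${\bf X}_n$ is distributed as the sum of $k+2$ independent copies of $Y$ and an independent ID vector. Remark \ref{add} completes the proof. \hfill$\Box$

\section{Indistinguishable mixing densities}

Fix any $\phi_0\in\F$ with $\|\phi_0\|_{C^\beta}<L$, and an interval $I=[x_0,x_0+|I|]\subset(-1,1)$ such that $2c_0:=\min_I\phi_0>0$. Constants in this section may also depend on $\phi_0$ and $I$. Write $\P^n_\phi$ for the law of ${\bf X}_n$, and $d_{TV}$ for the supremum over events of the difference of two probabilities.

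\begin{prop}\label{pair}
Let $W\sim ID_2(\sigma,\pi)$, $k\ge1$ and $B>0$. Suppose that ${\bf X}_n$ is $(k+2,B)$-smooth for every $\phi\in\F$ with $\phi\ge c_0$ on $I$. Then for every $0<\epsilon\le|I|/(8k)$ there is $\phi_1\in\F$, equal to $\phi_0$ outside $I$, such that $\|\phi_1-\phi_0\|_2\ge c\epsilon^\beta$ and
\begin{equation}\label{tv}
d_{TV}(\P^n_{\phi_0},\P^n_{\phi_1})\le CnB^2\int_\R\big(C\epsilon(k+B|y|)\big)^k\nu(\d y).
\end{equation}
If the right-hand side is at most $1/2$, then $R_n\ge c\epsilon^\beta/4$.
\end{prop}

\noi{\it Proof. Step 1: the perturbation.} Fix a nonzero $C^\infty$ function $\varpi$, supported in $(0,1)$, with $\int\varpi=0$ and $|\varpi|\le1$. Put $\varpi_j(x):=\varpi((x-x_0)/\epsilon-j)$. These functions have disjoint supports. Hence there is $c_2\in(0,1]$, independent of $\epsilon\le1$, such that
\begin{equation}\label{cube}
\phi_0+c_2\epsilon^\beta\sum_{j=0}^{\lfloor|I|/\epsilon\rfloor-1}v_j\varpi_j\quad
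\mbox{belongs to $\F$ and is at least $c_0$ on $I$, whenever all $|v_j|\le1$.}
\end{equation}
Let $m:=\lfloor|I|/(2\epsilon)\rfloor\ge4k$ and
$$
\psi:=c_2\epsilon^\beta\sum_{i=0}^{m-1}(-1)^i\,2^{-k}\sum_{l=0}^k(-1)^l\binom kl\varpi_{i+l},\qquad
\phi_\tau:=\phi_0+\tau\psi,\quad0\le\tau\le1 .
$$
In $\psi/(c_2\epsilon^\beta)$, the coefficient of $\varpi_j$ has modulus at most 1, with equality for $k\le j<m$. So (\ref{cube}) applies to every $\phi_\tau$, and $\|\psi\|_2\ge c\epsilon^\beta$. The integral of the inner sum against a function $g$ equals the integral of $\varpi_i$ against a $k$th difference of $g$ with step $\epsilon$. Since $m\epsilon\le1$,
\begin{equation}\label{osc}
\Big|\int\psi(x)g(x)\d x\Big|\le\epsilon^k\sup_I|g^{(k)}|,\qquad g\in C^k(I).
\end{equation}

\noi{\it Step 2: interpolation.} Let $f\in C^\infty(\R^n)$ have compact support and $\|f\|_\infty\le1$. Put $F_\tau(w):=\E_{\phi_\tau}f({\bf X}_n+w)$. By assumption, the differentials of $F_\tau$ satisfy
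\begin{equation}\label{Fj}
|F_\tau^{(j)}(w)[w_1,\dots,w_j]|\le B^j|w_1|_1\cdots|w_j|_1,\qquad j\le k+2,\quad w\in\R^n .
\end{equation}
The log-characteristic function (\ref{chf}) is affine in $\tau$. Write $f$ as a Fourier integral and use (\ref{V}). With $u_s$ as in (\ref{u}), this gives
\begin{equation}\label{interp}
\frac{\d}{\d\tau}F_\tau(0)=\sum_{s\le n}\int_\R\nu(\d y)\int_0^1(1-\xi)\,\d\xi\int_I\psi(x)\,g_{s,\xi y}(x)\,\d x,
\end{equation}
where
$$
g_{s,y}(x):=F_\tau^{(2)}(yu_s(x))[u_s(x),u_s(x)].
$$
The interchanges are justified because the Fourier transform of $f$ decays rapidly, $\nu$ is finite, and $\sum_{s\le n}\sup_I|u_s|_1^2<\infty$.

\smallskip
\noi{\it Step 3: derivatives in $x$.} Let $b,\rho$ be as in Section 3, and put
$$
d_0:=\rho-b,\qquad U:=\frac1{1-\rho},\qquad U_s:=U\rho^{(1-s)_+}.
$$
Cauchy's inequality gives $|u_s^{(i)}(x)|_1/i!\le U_sd_0^{-i}$ for $x\in I$. In other words, the Taylor series of $z\mapsto u_s(x+z)$ is majorized by $\mathcal U(z):=U_s/(1-z/d_0)$. Expand $F^{(2)}_\tau$ to order $k$ around $yu_s(x)$ and use (\ref{Fj}). This shows that $|g_{s,y}^{(k)}(x)|/k!$ is at most the coefficient of $z^k$ in
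$$
B^2\,\mathcal U(z)^2\exp\big\{B|y|(\mathcal U(z)-\mathcal U(0))\big\}.
$$
This series has nonnegative coefficients. Hence, for $0<z\le d_0/2$,
$$
|g_{s,y}^{(k)}(x)|\le k!\,z^{-k}\,4B^2U_s^2\exp\{2B|y|Uz/d_0\}.
$$
The choice $z=d_0k/(2(k+B|y|U))$ yields
$$
\sup_I|g_{s,y}^{(k)}|\le4B^2U_s^2\big(C(k+B|y|)\big)^k .
$$
Insert this bound and (\ref{osc}) into (\ref{interp}), and use $\sum_{s\le n}U_s^2\le Cn$. Integrating in $\tau$ and taking the supremum over $f$ proves (\ref{tv}).

The last assertion is Le Cam's two-point argument (see Tsybakov, 2009, Ch.~2). By the triangle inequality, the risks of any estimator at $\phi_0$ and $\phi_1$ add up to at least $\|\phi_1-\phi_0\|_2(1-d_{TV}(\P^n_{\phi_0},\P^n_{\phi_1}))$. \hfill$\Box$

\begin{rem}\label{width}{\rm
The family (\ref{cube}) also gives the classical bound for series estimators. Suppose that an estimator, restricted to $I$, takes values in a fixed $d$-dimensional subspace $\mathcal E$ of $L_2(I)$. Take $\epsilon=|I|/(2d)$ and independent random signs $v_j$. By Bessel's inequality, the mean squared distance of the function (\ref{cube}) from $\mathcal E$ is at least
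$$
c_2^2\epsilon^{2\beta}\sum_{j<2d}{\rm dist}^2(\varpi_j,\mathcal E)\ \ge\ c_2^2\epsilon^{2\beta}\,d\,\epsilon\|\varpi\|_2^2\ \ge\ cd^{-2\beta}.
$$
The estimators of PPS have $d=O(\log n)$. Their maximal risk is therefore at least of order $(\log n)^{-\beta}$, for every $W$.}
\end{rem}

\section{Minimax rates}

Choose $\phi_0$ and $I$ in Section 4 depending only on $\beta,L$. Let $A=A(I,c_0)$ be the constant of Theorem \ref{smooth}, and put $\lambda_0:=3A$. Recall the definition (\ref{H}) of $T_n$. The following theorem is the precise form of (\ref{order}).

\begin{thm}\label{main}
Let $W\sim ID_2(0,\pi)$ satisfy (\ref{uni}) and (\ref{expm}). Assume that $\lambda_0\le\pi(\R)\le\infty$ and that $\int_{|y|\le1}|y|^p\pi(\d y)<\infty$ for some $p\in[1,2)$. Then, for large $n$,
$$
T_n^{-C/(2-p)}\ \le\ R_n\ \le\ T_n^{-c},
$$
where $c,C>0$ depend only on $\beta,L$. The upper bound is attained by the estimator $\widehat\phi_n$ of Section~2.
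\end{thm}

\noi{\it Proof.} Let $c\in(0,1)$ be as in Theorem \ref{upper}. The function $\ell\mapsto H(\e^\ell)$ is convex, so for large $n$
$$
H(T_n^{c/2})\le(c/2)\log n+H(1)\le c\log n .
$$
By Fatou's lemma, $\liminf_{T\to\infty}H(T)/\log T\ge2\pi(\R)>1$, and hence $T_n\le n$ for large $n$. Theorem \ref{upper} now bounds the risk of $\widehat\phi_n$ by $C_W(T_n^{-c}+T_n^{-c\beta/2})$. Since $T_n\to\infty$, a smaller exponent absorbs $C_W$.

For the lower bound, put $p':=2/(2-p)$ and $h:=T_n^{-p'}$. Since $1+T^2y^2\le(1+T^2)(1+y^2)$,
$$
\log n=H(T_n)\le T_n^2h^{2-p}\int_{|y|\le1}|y|^p\pi(\d y)+\Pi(h)\log(1+T_n^2)+H(1).
$$
Here $T_n^2h^{2-p}=1$. Also $\Pi(h)\to\pi(\R)\ge3A$. Thus, for large $n$,
$$
\Pi(h)\ge\max\Big(\frac{\log n}{3\log T_n},\ 2A\Big).
$$
Take $k:=\lceil\log n/(6A\log T_n)\rceil$. Then $Ak\le\Pi(h)$. By Theorem \ref{smooth}, Proposition \ref{pair} applies with $B=AT_n^{p'}$.

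Condition (\ref{expm}) gives $\int|y|^k\nu(\d y)\le(C_Wk)^k$. Moreover $n\le T_n^{6Ak}$ and $k\le\log n=H(T_n)\le\sigma_W^2T_n^2$. So the right-hand side of (\ref{tv}) is at most
$$
nB^2(C_W\epsilon Bk)^k\le\big(C_W\,\epsilon\,T_n^{6A+3p'+2}\big)^k .
$$
For $\epsilon:=T_n^{-(6A+3p'+3)}$, both this bound and $k\epsilon$ tend to zero. Hence $R_n\ge c\epsilon^\beta\ge T_n^{-C/(2-p)}$ for large $n$. \hfill$\Box$

\begin{cor}\label{slow}
Let $W\sim ID_2(0,\pi)$ satisfy (\ref{uni}), (\ref{expm}) and $\Pi(x)\sim\lambda\log^\kappa(1/x)$ as $x\to0$. Suppose that either $\kappa>0,\ \lambda>0$, or $\kappa=0,\ \lambda\ge\lambda_0$. Then, for large $n$,
$$
c\Big(\frac{\log n}{\lambda}\Big)^{1/(1+\kappa)}\le\ \log\frac1{R_n}\ \le\ C\Big(\frac{\log n}{\lambda}\Big)^{1/(1+\kappa)},
$$
where $c,C>0$ depend only on $\beta,L$. This holds with $\kappa=1$ for centered Gamma noise with any shape $\lambda>0$ and any scale.
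\end{cor}

\noi{\it Proof.} Theorem \ref{main} applies with $p=1$. By Fubini's theorem,
\begin{equation}\label{HPi}
H(T)=\int_0^\infty\Pi(x)\frac{2T^2x}{1+T^2x^2}\,\d x .
\end{equation}
The ranges $x<1/T$ and $x>1$ contribute $O(\log^\kappa T)$. On $(1/T,1)$, replacing the fraction by $2/x$ changes the integral by at most $\Pi(1/T)$. Hence $H(T)\sim2\lambda(1+\kappa)^{-1}\log^{1+\kappa}T$ and
$$
\log T_n\sim\Big(\frac{1+\kappa}2\Big)^{1/(1+\kappa)}\Big(\frac{\log n}\lambda\Big)^{1/(1+\kappa)}.
$$
The first factor lies in $[1/2,2]$. The Gamma law with scale $y_0$ has L\'evy density $\lambda y^{-1}\e^{-y/y_0}\1(y>0)$, which meets all the assumptions with $\kappa=1$. \hfill$\Box$

\medskip

PPS study partial sums under a power law for $\Pi$ at the origin. Under such a law, and with bounded jumps, our bounds determine the order of $R_n$ itself.

\begin{thm}\label{exact}
Let $W\sim ID_2(0,\pi)$, where $\pi$ has bounded support and satisfies (\ref{uni}). Suppose that $\Pi(x)\asymp x^{-\alpha}$ as $x\to0$, for some $0<\alpha<2$. Then, for large $n$,
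$$
c_W(\log n)^{-\beta/(\alpha\wedge1)}\ \le\ R_n\ \le\ C_W(\log n)^{-\beta/(\alpha\wedge1)} .
$$
\end{thm}

\noi{\it Proof.} Take $k:=\lceil\log n\rceil$ and $h:=c_Wk^{-1/\alpha}$, with $c_W$ so small that $\Pi(h)\ge Ak$. For $B=A/h$, the right-hand side of (\ref{tv}) is at most
$$
C_W\,nk^{2/\alpha}\big(C_W\,\epsilon\,k^{1/(\alpha\wedge1)}\big)^k .
$$
Let $\epsilon$ be a small multiple of $k^{-1/(\alpha\wedge1)}$, so that $\epsilon\le|I|/(8k)$ and the bracket is at most $\e^{-2}$. The bound then tends to zero, and Proposition \ref{pair} gives the lower estimate.

By (\ref{HPi}), $H(T)\le C_WT^\alpha$. So Theorem \ref{upper} gives $R_n\le C_W(\log n)^{-\beta/\alpha}$, which settles the case $\alpha\le1$.

It remains to show that $R_n\le C_W(\log n)^{-\beta}$. We use the Legendre version of the estimator of PPS. The argument applies to any $W\sim ID_2(\sigma,\pi)$ with $0<\E W^4<\infty$. Let $P_l(x)=\sum_jg_{l,j}x^j$ be the orthonormal Legendre polynomials; they satisfy $\sum_j|g_{l,j}|\le C3^l$. Since $r(j)=\sigma_W^2\E[a^j/(1-a^2)]$, the projection of $\phi$ on polynomials of degree at most $d$ is
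\begin{equation}\label{leg}
\sum_{l=0}^dP_l(x)\sum_{j=0}^lg_{l,j}\,\frac{r(j)-r(j+2)}{r(0)-r(2)} .
\end{equation}
By Jackson's theorem (DeVore and Lorentz, 1993, Ch.~7), some polynomial of degree $d$ is uniformly within $Cd^{-\beta}$ of $\phi$ on $[-1,1]$. Hence (\ref{leg}) is within $Cd^{-\beta}$ of $\phi$ in $L_2$.

Take $d:=\lfloor(\beta_0/10)\log n\rfloor$ and replace $r$ in (\ref{leg}) by the sample covariance $\widehat r$. For $t,j\ge0$,
$$
\big|{\rm Cov}\big(\X(0)\X(j),\X(t)\X(t+j)\big)\big|
=\Big|r(t)^2+r(t+j)r(t-j)+\pi_4\E\frac{a^{2t+2j}}{1-a^4}\Big|\le C_W\bar r(t).
$$
By (\ref{rbar}), the sample mean and the uncentered sample covariances have variances at most $C_Wn^{-\beta_0/2}$. Therefore $\E|\widehat r(j)-r(j)|\le C_Wn^{-\beta_0/4}$ for $j\le d+2$. Outside an event of probability $C_Wn^{-\beta_0/8}\log n$, all these errors are at most $n^{-\beta_0/8}$. They then change (\ref{leg}) by at most $C_W3^dn^{-\beta_0/8}\le C_Wn^{-c}$ in $L_2$. After truncation to $[0,L]$, the estimator has risk at most $C_W(\log n)^{-\beta}$. \hfill$\Box$

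\begin{rem}\label{gauss}{\rm
Let $W\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Since $\theta_s=\vartheta_\theta(s,a)-a\vartheta_\theta(s+1,a)$, (\ref{chf}) shows that the covariance matrix of ${\bf X}_n$ is at least $\sigma^2/4$ times the identity. By Remark \ref{add}, ${\bf X}_n$ is $(k+2,\,2\sqrt{k+2}/\sigma)$-smooth for every $k$. Here $\nu=\sigma^2\delta_0$, so the right-hand side of (\ref{tv}) is at most $Cnk(C\epsilon k)^k$. Take $k=\lceil\log n\rceil$ and let $\epsilon$ be a small multiple of $1/k$. With the last part of the preceding proof, this gives $R_n\asymp(\log n)^{-\beta}$.}
\end{rem}

\section*{References}

\small
\begin{description}
\itemsep -.04cm

\item {\sc Belomestny, D., Panov, V. and Woerner, J.} (2019). Low-frequency estimation of continuous-time moving average L\'evy processes. {\em Bernoulli} {\bf 25}, 902--931.

\item {\sc Celov, D., Leipus, R. and Philippe, A.} (2010). Asymptotic normality of the mixture density estimator in a disaggregation scheme. {\em J. Nonparametric Statist.} {\bf 22}, 425--442.

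\item {\sc Clarkson, K.L. and Shor, P.W.} (1989). Applications of random sampling in computational geometry, II. {\em Discrete Comput. Geom.} {\bf 4}, 387--421.

\item {\sc Curato, I.V. and Stelzer, R.} (2019). Weak dependence and GMM estimation of supOU and mixed moving average processes. {\em Electron. J. Statist.} {\bf 13}, 310--360.

\item {\sc DeVore, R.A. and Lorentz, G.G.} (1993). {\em Constructive Approximation.} Springer, Berlin.

\item {\sc Fan, J.} (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Ann. Statist.} {\bf 19}, 1257--1272.

\item {\sc Ilhe, P., Moulines, E., Roueff, F. and Souloumiac, A.} (2015). Nonparametric estimation of mark's distribution of an exponential shot-noise process. {\em Electron. J. Statist.} {\bf 9}, 3098--3123.

\item {\sc Last, G. and Penrose, M.} (2018). {\em Lectures on the Poisson Process.} Cambridge Univ. Press, Cambridge.

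\item {\sc Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C.} (2006). Orthogonal series density estimation in a disaggregation scheme. {\em J. Statist. Plan. Inf.} {\bf 136}, 2547--2571.

\item {\sc Neumann, M.H. and Reiss, M.} (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. {\em Bernoulli} {\bf 15}, 223--248.

\item {\sc Philippe, A., Puplinskait\.e, D. and Surgailis, D.} (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.} {\bf 35}, 16--39. arXiv:1302.4815.

\item {\sc Ransford, T.} (1995). {\em Potential Theory in the Complex Plane.} Cambridge Univ. Press, Cambridge.

\item {\sc Rebafka, T. and Roueff, F.} (2015). Nonparametric estimation of the mixing density using polynomials. {\em Math. Methods Statist.} {\bf 24}, 200--224.

\item {\sc R\'enyi, A. and Sulanke, R.} (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. {\em Z. Wahrsch. verw. Geb.} {\bf 2}, 75--84.

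\item {\sc Roueff, F. and Ryd\'en, T.} (2005). Nonparametric estimation of mixing densities for discrete distributions. {\em Ann. Statist.} {\bf 33}, 2066--2108.

\item {\sc Tsybakov, A.B.} (2009). {\em Introduction to Nonparametric Estimation.} Springer, New York.

\end{description}

\end{document}
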